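# COMPLETE POLYNOMIAL-TIME SUPPORT CERTIFICATES FOR CYCLIC COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can one decide whether cyclic coordinate descent has changed its support for the last time? A recent curvature certificate gives a sufficient condition, but it can miss a final support for exponentially many cycles. This paper replaces it by a necessary and sufficient test. The test computes the smallest sign or threshold slack over the entire infinite future trajectory. A positive margin proves the support, the signs, uniqueness, a solution enclosure, an invariant region and a linear rate. A negative margin proves that the signs will change. For the rational lasso, the margin is computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For analytic losses, including the logistic loss, the cost is also polynomial in a nonlinearity parameter. In both cases it is polylogarithmic in the condition number. The proof shows that nonlinear coordinate descent is nearly piecewise polynomial in the cycle index. The corresponding decision for arbitrary update orders is coNP-hard.

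## 1 INTRODUCTION

A sparse solver can hold one sign pattern for a long time and then leave it. To report that a pattern is final, it needs a statement about all its future updates. Consider

$$F(x)=h(x)+\lambda\|x\|_1,\qquad x\in\mathbb R^n,\quad\lambda>0,$$

where $h$ is convex and $C^1$, and minimize $F$ by exact coordinate updates in the order $1,\dots,n$.

Theorem 2 of *Computable Support and Convergence Certificates for Cyclic Coordinate Descent* (Anonymous, 2027), called the source below, traps the future iterates in a ball around a candidate. It requires the signs and inactive thresholds to be safe on the whole ball, so a rejection proves nothing. Following the trajectory would settle the question, but that can take a number of cycles proportional to the condition number. This number can be exponential in the input length.

This paper computes the whole trajectory in compressed form, in polynomial time.

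**Contributions.**

- **C1. An exact criterion.** Theorem 2 characterizes strictly final candidates by one number, the trajectory margin. Every candidate accepted by the source has a positive margin.
- **C2. A complete polynomial-time test.** Theorem 3, the main result, computes the margin and any future iterate. It covers nonquadratic losses and does not require a small residual.
- **C3. An exponential separation.** In Proposition 1, the source's two tests and all Gap Safe spheres fail for exponentially many cycles after the new test accepts.
- **C4. A limit on extensions.** By Proposition 4, no such test exists for arbitrary update orders unless $\mathrm P=\mathrm{NP}$.

## 2 Relation to existing theory

Gap Safe screening certifies zeros of the minimizer (Ndiaye et al., 2017; Massias et al., 2020). Klopfenstein et al. (2024) prove eventual identification by proximal coordinate descent. Saoud (2026) gives sufficient conditions, at an observed state, for permanent zeros in primal–dual dynamics. Gladin & Ibodova (2026) certify contraction factors for box-constrained quadratics. None of these decides whether a coordinate-descent trajectory keeps its signs.

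The set of states whose whole future obeys given constraints is the maximal output admissible set of Gilbert & Tan (1991). Theorem 2 is an elementary application of that idea. Standard methods for such sets, and for peaks of trajectories, examine every time step up to a computable horizon (Ossareh & Kolmanovsky, 2023; Adjé, 2025). The cost in Theorem 3 is polynomial in the logarithm of that horizon.

Table 1: Tests for a final sign pattern.

| Approach | Decides every nonzero margin | Cost in the condition number |
|---|---|---|
| Gap Safe spheres | No | No iteration needed |
| Source's ball and box | No | No iteration needed |
| Enumeration up to a horizon | Yes | At least linear in the worst case |
| This paper | Yes | Polylogarithmic |

Several ingredients have precedents. Products of orthogonal projections have the Ritt property: consecutive powers differ by $O(1/k)$ (see Badea & Seifert, 2016). Telescoping trace estimates for them appear in Evron et al. (2022) and Yu & Diakonikolas (2026). Bounding a summed impulse response through Gramians goes back at least to Boyd & Doyle (1987). For parabolic equations, Angenent (1990) derives analyticity in time from maximal regularity, and Schötzau & Schwab (2000) use polynomials on geometric time meshes. The additional difficulty here is that a nonquadratic coordinate update is a projection only infinitesimally, in a metric that moves with the iterate.

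## 3 Neighborhood tests and their limitation

**Notation and face dynamics.** Let $z\ne0$ be a candidate with support $S$, complement $Z$, signs $\sigma=\operatorname{sign}(z_S)$, and $s=|S|$. Number the active coordinates $1,\dots,s$ in their inherited order. Put

$$f(u)=h(u,0)+\lambda\sigma^\top u,\qquad \kappa=\nabla f(z_S),\qquad \mathcal C=\{u\in\mathbb R^s:f(u)\le f(z_S)\}.$$

The set $\mathcal C$ may cross sign boundaries and inactive thresholds. If $f$ is strongly convex on $\mathcal C$, then $\mathcal C$ is compact, and exact coordinate updates of $f$ from $\mathcal C$ are unique and stay in $\mathcal C$. Write $P_i$ for the first $i$ updates, with $P_0$ the identity, and $P=P_s$ for one cycle. The *face trajectory* is $u^k=P^k(z_S)$.

Call $z$ *strictly final* if both of the following hold.

1. Exact cyclic descent on $F$ from $z$ never changes the sign vector, and $|\nabla_jh|<\lambda$ at every visit to $j\in Z$.
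2. $F$ has a minimizer $x^\star$ with the sign vector of $z$ and with $|\nabla_jh(x^\star)|<\lambda$ for $j\in Z$.

The source's curvature test asks for a face ball about $z$ of radius $r<\min_{i\in S}|z_i|$. On this ball, $f$ must be $\mu$-strongly convex with $2\|\kappa\|_2<\mu r$, and every inactive gradient must be below $\lambda$ in magnitude. Its second test uses a sign-preserving box centered at $z$. Both prove that their region contains $x^\star$.

**Proposition 1 (Exponential delay).** *For each integer $b\ge3$ there is a three-variable lasso, given by a quadratic with $O(b)$-bit rational coefficients, and a strictly final candidate $z=x^0$ with the following property. At every cycle iterate $x^k$ with $k\le2^{b-3}$, no sign-preserving ball or box centered at $x^k$ contains $x^\star$. At these iterates, no Gap Safe sphere screens the inactive coordinate, whatever its feasible dual center.*

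The proof is in Appendix E. The test below accepts this $z$ in time polynomial in $b$.

## 4 A complete certificate at a candidate

### 4.1 The trajectory margin

For $j\in Z$, let $i(j)$ count the active coordinates that precede $j$. The *slacks* are the functions

$$\sigma_iu_i\quad(1\le i\le s),\qquad \lambda\pm\nabla_jh(P_{i(j)}(u),0)\quad(j\in Z).$$

Define

$$\gamma(u)=\inf_{k\ge0}\ \min_{\psi\text{ a slack}}\psi(P^ku),\qquad\gamma=\gamma(z_S).$$

**Theorem 2 (Margin certificate).** *Assume that $f$ is $\mu$-strongly convex on $\mathcal C$, with $\mu>0$.*

*(a) The candidate is strictly final if and only if $\gamma>0$. If $\gamma<0$, exact cyclic descent from $z$ changes its sign vector.*

*(b) If $\gamma>0$, then $x^\star$ is the unique minimizer of $F$, and*

$$\|z-x^\star\|_2\le\|\kappa\|_2/\mu,\qquad F(z)-F^\star\le\|\kappa\|_2^2/(2\mu).$$

*The set $\Omega=\{(u,0):u\in\mathcal C,\ \gamma(u)>0\}$ contains $z$ and is invariant under full cycles.*

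*(c) Suppose that on $\mathcal C$ the scalar curvatures are at least $\mu_i>0$, and that $|\nabla_if(u)-\nabla_if(v)|\le\sum_{j\ne i}\beta_{ij}|u_j-v_j|$ whenever $u_i=v_i$. Let $U_\beta$ be the strict upper part of $(\beta_{ij})$, and let $C_\beta=\|U_\beta\operatorname{diag}(\mu_i)^{-1/2}\|_2^2$. Every face cycle in $\mathcal C$ multiplies $f-\min f$ by at most $q_E=C_\beta/(\mu+C_\beta)$. The same holds for $F-F^\star$ under full cycles from $\Omega$.*

*(d) The hypotheses of the source's curvature test imply the assumption of this theorem and $\gamma>0$.*

The enclosure and the factor $q_E$ are the source's, now valid at every strictly final candidate with this curvature. Appendix A gives the proof. The substantial problem is to compute $\gamma$, which involves infinitely many nonlinear updates.

### 4.2 Computing the margin

The test receives rational $z$ and $\lambda$, a rational matrix $H\succ0$, a rational $R>0$, and integers $A,B\ge2$. Let $L$ be their total bit length, and write $\|w\|_H^2=w^*Hw$. These data must satisfy two conditions.

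- **(A1)** $\nabla^2f\succeq H/A$ on $\mathcal C$, and $\|\kappa\|_{H^{-1}}\le R$.
- **(A2)** The map $u\mapsto\nabla h(u,0)$ extends holomorphically to the tube $\{u+w:u\in\mathcal C,\ w\in\mathbb C^s,\ \|w\|_H<R/A\}$. On this tube, $\|H^{-1/2}\nabla^2f\,H^{-1/2}\|_2\le A$ and $\|\nabla h\|_\infty\le B$.

Neither condition involves a sign radius or an inactive margin. The parameter $A$ measures nonlinearity: $A=2$ works for every positive definite quadratic $f$, however ill conditioned. The algorithm accesses $h$ and $\nabla h$ by requesting their values at rational points to a specified number of bits.

**Theorem 3 (Complete polynomial-time test).** *Assume (A1) and (A2), and let $0<\varepsilon<1$. A deterministic algorithm computes*

1. *a rational $\widehat\gamma$ with $|\widehat\gamma-\gamma|\le\varepsilon$;*
2. *a cycle index, in binary, and a slack whose value at that cycle is at most $\gamma+\varepsilon$;*
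3. *a piecewise polynomial function of $k$ that is within $\varepsilon$ of $u^k$, in each coordinate, for every integer $k\ge0$.*

*The number of bit operations, the number of evaluations and their precision are all bounded by*

$$\operatorname{poly}\big(n,\,L,\,A,\,\log(1/\varepsilon)\big).$$

*Consequently, when $\gamma\ne0$, one can either prove that $z$ is strictly final or prove that its sign vector will change, in time $\operatorname{poly}(n,L,A,\log(2+1/|\gamma|))$.*

The condition number of $H$ enters only through the bit length $L$.

**Why the test works.** Divide the trajectory into phases, each ending when $f$ has dropped by about $\delta^2R^2$, where $1/\delta$ is polynomial in $s$ and $A$. There are polynomially many phases, although one phase can contain exponentially many cycles.

A linear estimate free of the condition number (Appendix B) shows that each phase is stable, even under complex perturbations. Stability gives a displacement of order $1/k$ in the Hessian norm at cycle $k$ of the phase. The Schwarz lemma then bounds the $p$th difference in $k$ by $(Kp^2/k)^p$ (Appendix C). Hence polynomials on geometrically growing time intervals approximate the phase with error exponentially small in $p$.

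Linear programming finds these polynomials. Minimizing a slack then becomes a univariate polynomial problem (Appendix D).

### 4.3 Why the order must be specified

The source's region is safe under updates in any order, whereas $\Omega$ concerns the cyclic order. An efficient complete test cannot keep the order-free formulation unless $\mathrm P=\mathrm{NP}$.

**Proposition 4 (Arbitrary orders).** *It is coNP-hard to decide whether every finite sequence of exact coordinate updates from $z$ preserves its sign vector. This holds for rational quadratics with $\frac12I\preceq\nabla^2h\preceq\frac32I$, even when the infimal slack over all sequences of face updates is at least inverse polynomial in absolute value.*

The proof is in Appendix E.

## 5 SPARSE-LEARNING INSTANCES AND EXACTNESS

Let $h(x)=m^{-1}\sum_{t=1}^m\phi_t(X_tx)$ with rational data, and set $H=X_S^\top X_S/m$. If $H$ is singular, $F$ has no unique minimizer with support $S$. Indeed, near such a point $F$ would be affine along a null vector of $X_S$. This case is detected exactly, so assume $H\succ0$.

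**Corollary 5.** *On a Turing machine, the outputs of Theorem 3 are computable as follows.*

*(a) For squared loss, the time is polynomial in the input length and $\log(1/\varepsilon)$, with no further assumption.*

*(b) For logistic loss, given a rational $\ell>0$ with $\phi_t''(X_{tS}u)\ge\ell$ for all $t$ and $u\in\mathcal C$, the time is polynomial in the input length, $1/\ell$ and $\log(1/\varepsilon)$.*

*Proof.* In both cases $h$ and $\nabla h$ can be evaluated in polynomial time. For (a), take $A=2$ and $R=1+\kappa^\top H^{-1}\kappa$. The tube lies within $H$-distance $3R$ of $z_S$, which gives a bound $B$ of polynomial bit length. The same argument covers any rational convex quadratic with a positive definite active block.

For (b), the gradient of $f$ vanishes at its minimizer. Hence $\kappa=X_S^\top v/m$, where $v$ is a difference of two vectors in $[0,1]^m$. Thus $\|\kappa\|_{H^{-1}}\le\|v\|_2/\sqrt m\le1$. Take $R=1$ and $A=\lceil\max\{1/\ell,\sqrt m\}\rceil$. Since $|X_{tS}w|\le\sqrt m\|w\|_H$, predictions in the tube have imaginary part less than one in magnitude. On that strip the sigmoid and its derivative are holomorphic and have modulus at most one. So (A1) and (A2) hold with $B=2\lceil\max|X_{tj}|\rceil$. ∎

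Any bounded region known to contain $\mathcal C$ supplies $\ell$, and it need not preserve signs. When the source's test passes, its ball is such a region. Rounding is included in the analysis, so both certificates are rigorous.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What remains open.** When $\gamma=0$, the algorithm bounds $|\gamma|$ by any requested tolerance but does not prove equality. Theorem 2 covers Huber loss, but Theorem 3 does not cover it across its kinks. The cost is polynomial in $A$, and I do not know whether $\log A$ suffices.

**Complexity versus solver speed.** The exponents and constants are large. I report no experiments and claim no practical speedup. A solver should try the cheap neighborhood tests first.

**Conclusion.** Apart from exact ties, finality of a sign pattern under cyclic descent can be decided for analytic losses at a cost polylogarithmic in the condition number. Under (A1) and (A2), the test accepts every candidate that the curvature certificate accepts, and it can accept exponentially earlier.

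## A PROOF OF THE MARGIN CERTIFICATE

**Step 1. Convergence on the face.** Let $u^\star\in\mathcal C$ be the unique minimizer of $f$. A cycle lowers $f$ by at least $\frac\mu2\|u^{k+1}-u^k\|_2^2$, so the displacements tend to zero. Since $\nabla_if(P_iu^k)=0$, uniform continuity gives $\nabla f(u^k)\to0$. Hence $u^k$ and all partial iterates tend to $u^\star$.

**Step 2. Comparison with the full method.** We have $F(u,0)\ge f(u)$, with equality when $u$ has signs $\sigma$. So a face update that keeps these signs is the unique full update. Conversely, a full active update that keeps the signs is a local minimizer of $f$ on its line, and therefore equals the face update. An inactive update must return zero if $|\nabla_jh|<\lambda$, and cannot return zero if $|\nabla_jh|>\lambda$.

By induction, the first condition of strict finality holds exactly when all slacks are positive at all times. Also, if the signs never change, then all slacks are nonnegative and $\gamma\ge0$.

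The slacks converge to $\sigma_iu_i^\star$ and $\lambda\pm\nabla_jh(u^\star,0)$. By the optimality conditions, these limits are positive exactly when the second condition holds, with $x^\star=(u^\star,0)$. A convergent sequence has positive infimum exactly when its terms and its limit are positive. This proves (a).

**Step 3. Uniqueness, enclosure and rate.** These arguments follow the source. If $\gamma>0$ and $y$ minimizes $F$, then

$$0=F(y)-F^\star\ge\sum_{j\in Z}(\lambda-|\nabla_jh(x^\star)|)|y_j|.$$

So $y_Z=0$. Then $f(y_S)\le F(y)=f(u^\star)$ gives $y=x^\star$. The two bounds follow from strong convexity on the segment from $z_S$ to $u^\star$. Invariance follows from Step 2 and $\gamma(Pu)\ge\gamma(u)$.

For (c), put $d=Pu-u$. Then $f(u)-f(Pu)\ge\frac12\sum\mu_id_i^2$ and $|\nabla_if(Pu)|\le\sum_{j>i}\beta_{ij}|d_j|$. Therefore

$$f(Pu)-f(u^\star)\le\frac{\|\nabla f(Pu)\|_2^2}{2\mu}\le\frac{C_\beta}{\mu}\big(f(u)-f(Pu)\big),$$

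which rearranges to the claim.

**Step 4. The source's hypotheses.** On the boundary of its ball, $f-f(z_S)\ge\mu r^2/2-\|\kappa\|_2r>0$. By convexity the ball contains $\mathcal C$. The sign and threshold inequalities are strict on this compact ball, so $\gamma>0$. ∎

## B A LINEAR ESTIMATE FREE OF THE CONDITION NUMBER

In Appendices B and C, vectors may be complex, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|=\|\cdot\|_H$. The same symbols denote the induced matrix norms. The relation $a\lesssim b$ means $a\le(sA)^cb$ for an absolute constant $c$.

Let $H\succ0$ be real with unit diagonal. Let $M$ be its lower triangular part, including the diagonal, and let $G=I-M^{-1}H$. Then $M+M^\top=H+I$, so $|M^{-1}|\le2$. Also $|M|\le s$, $\|v\|\le\sqrt s|v|$ and $|Hv|\le\sqrt s\|v\|$.

Extend a finite sequence $w^0,\dots,w^t$ by zero to negative indices, and put $v^k=w^{k+1}-w^k$ for $0\le k<t$. Define

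$$[w]=\max_k\|w^k\|+\sup_{l\ge1}\Big(\frac1l\sum_{k\le t}\|w^k-w^{k-l}\|^2\Big)^{1/2},\qquad N_t(w)=[w]+|v|_{\ell^2},$$

where $|v|_{\ell^2}^2=\sum_k|v^k|^2$. The following properties come directly from the definition.

- Delaying a sequence does not increase $[\cdot]$.
- Applying a $C$-Lipschitz map that fixes zero multiplies $[\cdot]$ by at most $C$.
- For a matrix sequence $E$, the termwise product satisfies $[Ew]\le[E][w]$.
- If $V=\|w^0\|+\sum\|v^k\|$, then $[w]\le2V$. Indeed, each $l$-step difference has norm at most $V$, and these norms sum to at most $lV$.

**Lemma 6 (Forced cycles).** *Suppose $Hw^k+Mv^k=Ha^k+b^k-g$ for $0\le k<t$.*

*(i) If $g=0$, then $N_t(w)\lesssim\|w^0\|+[a]+|b|_{\ell^2}$.*

*(ii) If $w^0=0$, then $N_t(w)\lesssim|v|_{\ell^2}+[a]+|b|_{\ell^2}$ for every constant vector $g$.*

*Proof.* **Step 1. Kernels.** If $Hw+Mv=b$, expansion gives

$$\|w+v\|^2=\|w\|^2-|v|^2+2\operatorname{Re}v^*b.\tag{1}$$

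Put $V_m=G^mM^{-1}$ and $W_m=(I-G)G^m$, and let

$$\alpha_m=|H^{1/2}V_m|,\qquad\alpha_m'=|W_mH^{-1/2}|,\qquad\omega_m=\|W_m\|.$$

With $b=0$, (1) gives $\|G\|\le1$ and $\sum_m|W_mw|^2\le\|w\|^2$. Summing over an $H$-orthonormal basis gives $\sum(\alpha'_m)^2\le s$. The identity $H^{-1}-GH^{-1}G^\top=M^{-1}M^{-\top}$ telescopes to $\sum V_mV_m^\top\preceq H^{-1}$. Multiplying by $H^{1/2}$ on both sides and taking traces gives $\sum\alpha_m^2\le s$.

The sequence $\alpha'_m$ is nonincreasing, and $W_{j+k}=V_jMW_k$. Hence

$$\alpha'_m\le\sqrt{\frac{s}{m+1}},\qquad\sum_m\omega_m\le s\sum_m\alpha_{\lfloor m/2\rfloor}\alpha'_{\lceil m/2\rceil}\le2s^2.\tag{2}$$

By linearity, each input can now be treated separately.

**Step 2. The initial value.** Here $v^k=-W_kw^0$. So $|v|_{\ell^2}\le\|w^0\|$ and $\sum\|v^k\|\le2s^2\|w^0\|$.

**Step 3. The input $b$.** Identity (1) gives $\|w^{k+1}\|^2+\frac12|v^k|^2\le\|w^k\|^2+2|b^k|^2$. This controls $\max\|w^k\|$ and $|v|_{\ell^2}$.

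Next, $w^{k+1}=\sum_mV_mb^{k-m}$, and $V_m-V_{m-l}=-W_{m-l}\sum_{j<l}V_j$ for $m\ge l$. With $V_m=0$ for $m<0$, it follows that

$$\sum_m|H^{1/2}(V_m-V_{m-l})|\le(1+2s^2)\sum_{j<l}\alpha_j\le(1+2s^2)\sqrt{sl}.$$

Young's convolution inequality bounds the remaining term of $[w]$.

**Step 4. The input $a$.** Here $w^{k+1}=\sum_mW_ma^{k-m}$, so $[w]\le2s^2[a]$. Summation by parts gives

$$v^k=\sum_{m\ge1}(W_{m-1}-W_m)(a^k-a^{k-m}).$$

We have $W_{m-1}-W_m=W_{\lfloor m/2\rfloor}W_{\lceil m/2\rceil-1}$. By Minkowski's inequality and (2),

$$|v|_{\ell^2}\le\sum_{m\ge1}\sqrt{2s/m}\;\omega_{\lceil m/2\rceil-1}\sqrt m\,[a]\lesssim[a].$$

This proves (i).

**Step 5. The constant input.** Let $\bar w$ be the response to $g$ alone, with $\bar w^0=0$. Its increments satisfy $\bar v^{j+k}=G^j\bar v^k=V_jM\bar v^k$. Splitting the index as in (2) gives $\sum_{m<t}\|\bar v^m\|\le2s^{3/2}|\bar v|_{\ell^2}$. Thus

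$$N_t(\bar w)\lesssim|\bar v|_{\ell^2}\le|v|_{\ell^2}+N_t(w-\bar w).$$

Applying (i) to $w-\bar w$ proves (ii). ∎

## C SMOOTHNESS IN THE CYCLE INDEX

Assume (A1) and (A2), and fix $y\in\mathcal C$. Translate $y$ to zero, and scale $u$ and $f$ so that $R=1$. Replace $H$ by $\nabla^2f(y)$, which changes the norm by a factor of at most $\sqrt A$. Finally, scale the coordinates so that $H$ has unit diagonal. Exact updates commute with these changes, which are used only in the analysis.

Write $\mathbb B(r)=\{x\in\mathbb C^s:\|x\|<r\}$, and let $\Delta$ be the forward difference in $k$.

**Lemma 7 (One phase).** *There are $\rho,\delta\in(0,1)$ and an integer $K$, depending only on $s$ and $A$, with $1/\rho,1/\delta,K\lesssim1$, such that the following holds. Let $x^k=P^k(0)$, and suppose that $f(0)-f(x^t)\le\delta^2$ for some $t\ge1$.*

*(a) Each $P_i$ extends holomorphically to $\mathbb B(\rho)$ and maps it into the tube of (A2). Its first two derivatives are bounded there by $K$.*

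*(b) For $k\le4t$, the map $P^k$ is defined and $K$-Lipschitz on $\mathbb B(\rho)$, and $\|x^k\|\le\rho/4$.*

*(c) If $\varphi$ is holomorphic on $\mathbb B(\rho)$ with $|\varphi|\le1$, then for all integers $p\ge1$ and $4p\le k\le4t-p$,*

$$|\Delta^p\varphi(x^k)|\le(Kp^2/k)^p.$$

*Proof.* We choose a radius $\rho_0$ first and $\delta$ last, each a sufficiently large negative power of $sA$. The implied constants in Steps 1–3 depend on neither choice.

**Step 1. The complex cycle.** Put $E(x)=H^{-1}\nabla^2f(x)-I$. It is holomorphic on $\mathbb B(A^{-3/2})$, with $\|E\|\le A^2+1$ and $E(0)=0$. By Cauchy's estimate, its Lipschitz constant on the ball of half that radius is $\lesssim1$.

Let $g=\nabla f(0)$, and let $\Pi_i$ keep the first $i$ coordinates. The equations $\nabla_if(x+\Pi_id)=0$ for the cycle displacement $d$ read

$$Hx+Md=-g-Hr(x)-e(x,d),\tag{3}$$

where

$$r(x)=\int_0^1E(\theta x)x\,d\theta,\qquad e_i(x,d)=\int_0^1\big(HE(x+\theta\Pi_id)\Pi_id\big)_i\,d\theta.$$

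We have $r(0)=0$ and $e(x,0)=0$. For $x,x'\in\mathbb B(\rho_0)$ and $|d|,|d'|\le8\sqrt s\rho_0$,

$$\|r(x)-r(x')\|\lesssim\rho_0\|x-x'\|,\qquad|e(x,d)-e(x',d')|\lesssim\rho_0|d-d'|+|d|\,\|x-x'\|.\tag{4}$$

Scalar curvatures on $\mathcal C$ are at least $A^{-2}$. So the real displacements $d^k=x^{k+1}-x^k$ satisfy

$$\Big(\sum_{k<t}|d^k|^2\Big)^{1/2}\lesssim\delta.\tag{5}$$

Since $g_i=\nabla_if(0)-\nabla_if(\Pi_id^0)$, we also have $|g|\lesssim\delta$.

For $x\in\mathbb B(\rho_0)$, the map $d\mapsto-M^{-1}(g+Hx+Hr(x)+e(x,d))$ is therefore a contraction of $\{|d|\le8\sqrt s\rho_0\}$ into itself. Its fixed point is a uniform limit of holomorphic functions of $x$, hence holomorphic. For real $x$ it is real. Convexity and positive local curvature then identify it with the exact cycle displacement. This defines $P_i(x)=x+\Pi_id$ on $\mathbb B(\rho_0)$, and Cauchy's estimates give (a) for any $\rho\le\rho_0/2$.

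**Step 2. A small decrease confines the trajectory.** Let $m\le t$, and suppose $N_{m-1}(x)<\rho_0$. Then (3) holds at all times $k<m$. Lemma 6(ii), (4) and (5) give

$$N_m(x)\lesssim\delta+\rho_0N_{m-1}(x).$$

Choose $\rho_0$ so that the last term has total coefficient at most $1/2$. Induction from $N_0(x)=0$ gives $N_t(x)\le\delta'$, where $\delta'\lesssim\delta$.

**Step 3. Complex stability.** Let $x'$ and $x''$ be complex trajectories with $N_{m-1}<\rho_0$, and put $w=x'-x''$. Then

$$r(x')-r(x'')=\bar Ew,\qquad\bar E=\int_0^1E(x''+\theta w)\,d\theta.$$

On times $k<m$, we have $[\bar E]\lesssim[x']+[x'']\lesssim\rho_0$. The displacements of both trajectories at these times have $\ell^2$ norm $\lesssim\rho_0$, the last displacement being bounded by Step 1.

Subtract the two copies of (3). Lemma 6(i), the product inequality and (4) give $N_m(w)\lesssim\|w^0\|+\rho_0N_m(w)$. For small $\rho_0$, this yields

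$$N_m(x'-x'')\le K_1\|x'^0-x''^0\|,\qquad2\le K_1\lesssim1.\tag{6}$$

Put $\rho_1=\rho_0/(2K_1)$. Comparison with $x$ and induction on $m$ show that every trajectory from $\mathbb B(\rho_1)$ exists up to time $t$ and satisfies

$$N_t(x')\le\delta'+K_1\|x'^0\|<\rho_0.\tag{7}$$

Thus (6) holds up to time $t$ for every pair of starting points in $\mathbb B(\rho_1)$.

**Step 4. Extending the horizon.** Apply (7) to the trajectory starting at $x^t$, where $\|x^t\|\le\delta'$. This gives (5) with $2t$ in place of $t$ and a larger implied constant. Steps 2 and 3 used the decrease assumption only through (5), so they hold up to time $2t$. One more repetition gives (6) and (7) up to time $\tau=4t$, still with $\delta'\lesssim\delta$.

Put $\rho=\rho_1/(2K_1)$, and choose $\delta$ so that $\delta'\le\rho/4$. This proves (b). Trajectories from $\mathbb B(\rho)$ stay in $\mathbb B(\rho_1)$ until time $\tau$.

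**Step 5. Displacements of order $1/k$.** Take any trajectory from $\mathbb B(\rho)$. Write $d^k$ for its displacements and $\chi_k=\|d^k\|$. For $j<\tau$, apply (6) to its points at times $j$ and $j+1$:

$$\chi_k\le K_1\chi_j\quad(j\le k\le\tau),\qquad\sum_{k=j}^{\tau-1}|d^{k+1}-d^k|^2\le K_1^2\chi_j^2.\tag{8}$$

Subtract (3) at consecutive times and pair the result with $d^k$. By (4), the term involving $r$ is at most $\chi_k^2/2$ in magnitude. Hence

$$\chi_k^2\lesssim|d^k|\,|d^{k+1}-d^k|+|d^k|^2\chi_k.$$

Sum over $j\le k<2j$, where $2j\le\tau$. By Cauchy–Schwarz, (8) and $\sum_{k<\tau}|d^k|^2\le1$, we obtain $j\chi_{2j}^2\lesssim\chi_j$. Equivalently,

$$(2j\chi_{2j})^2\lesssim j\chi_j.$$

Since $\chi_1\lesssim1$, induction gives $j\chi_j\lesssim1$ at powers of two. By (8), there is $K_2\lesssim1$ such that

$$\|P^{m+1}x-P^mx\|\le K_2/m\qquad(x\in\mathbb B(\rho),\ 1\le m\le\tau).\tag{9}$$

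**Step 6. Higher differences.** Let $m=\lfloor k/(4p)\rfloor\ge k/(8p)$. For $\zeta\in\mathbb C^p$, define

$$Y_0=x^{k-pm},\qquad Y_i=P^mY_{i-1}+\zeta_i\big(P^{m+1}Y_{i-1}-P^mY_{i-1}\big).$$

Suppose that all $|\zeta_i|\le\Xi:=\rho m/(2K_1K_2p)$. If $Y_0,\dots,Y_{i-1}\in\mathbb B(\rho)$, then telescoping with (6) and (9) gives

$$\|Y_i-x^{k-(p-i)m}\|\le\sum_{l=1}^i\big\|P^{(i-l)m}Y_l-P^{(i-l)m}P^mY_{l-1}\big\|\le\frac{pK_1K_2\Xi}{m}=\frac\rho2.$$

So $Y_i\in\mathbb B(\rho)$ as well. Thus $\Phi(\zeta)=\varphi(Y_p)$ is holomorphic and bounded by one on this polydisc.

Suppose $\Xi\ge1$. For $\eta\in\{0,1\}^p$, we have $\Phi(\eta)=\varphi(x^{k+\sum\eta_i})$. The function

$$\sum_{\eta\in\{0,1\}^p}(-1)^{p-\sum\eta_i}\Phi(\eta_1\zeta_1,\dots,\eta_p\zeta_p)$$

is bounded by $2^p$ and vanishes whenever some $\zeta_i=0$. At $(1,\dots,1)$ it equals $\Delta^p\varphi(x^k)$. The Schwarz lemma, applied in each variable, bounds this value by $(2/\Xi)^p$. If $\Xi<1$, the same bound is trivial. Finally, $2/\Xi\lesssim p^2/k$, which proves (c). ∎

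## D THE TEST AND THE PROOF OF THEOREM 3

Return to the original coordinates and measure errors in the maximum norm. Two standard tools are used. A feasible rational system of linear inequalities can be solved in polynomial time (Khachiyan, 1979). The real roots of a rational univariate polynomial can be located to a prescribed number of bits in polynomial time, using Sturm sequences.

**Step 1. Parameters.** Call a factor *moderate* if its logarithm is bounded by a fixed polynomial in $n,L,A,\log(1/\varepsilon)$. The norm conversions of Appendix C are moderate. By Cauchy's estimates, so are the bounds and Lipschitz constants of the slacks near a phase trajectory.

On $\mathcal C$, a scalar update has derivatives $-\nabla^2_{ij}f/\nabla^2_{ii}f$, evaluated at the updated point. Hence $P$ and the slacks also have moderate Lipschitz constants on $\mathcal C$.

Apply Theorem 2(c) with $\mu_i=\mu=\lambda_{\min}(H)/A$ and $\beta_{ij}=A\lambda_{\max}(H)$. It gives a computable moderate integer $T$ such that, after time $T$, the iterates and slacks stay within $\varepsilon/4$ of their values at $T$. It suffices to approximate them on $[0,T]$.

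Choose a polynomially bounded integer $p$ such that $2^p$ exceeds each of the finitely many moderate factors used below. None of those factors depends on $p$. Set

$$\Lambda=2^{10p},\qquad\eta=\Lambda^{-8},\qquad Q=2^{84}Kp^3.$$

Values of $P$ are computed by bisection on the monotone scalar derivatives. Near each root, the slope and its reciprocal are moderate, so polynomial precision suffices. Values of $DP$ are computed by difference quotients, using Lemma 7(a).

We will use one consequence of Lagrange's formula:

**(I)** If a polynomial of degree at most $D$ is bounded by one at $D+1$ consecutive nodes of spacing $\nu$, then it is bounded by $(6p)^D/D!\le e^{6p}\le2^{9p}$ at every point within $3p\nu$ of all these nodes.

**Step 2. Phases.** A phase starts at a rational $y\in\mathcal C$, initially $z_S$, and approximates $x^k=P^ky$. Define

$$t_0=Q,\qquad\nu_j=\lfloor t_j/Q\rfloor,\qquad t_{j+1}=t_j+2p\nu_j.$$

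Cell $j$ is $[t_j,t_{j+1}]$, with nodes $t_j+l\nu_j$ for $0\le l\le2p$. Since $(1+p/Q)t_j\le t_{j+1}\le2t_j$, at most $O(Q\log T)$ cells are needed.

The checkpoints are $1,2,\dots,Q,t_1,t_2,\dots$. At each checkpoint $t$, estimate $f(y)-f(x^t)$ within $\delta^2R^2/8$.

- If the estimate is at most $7\delta^2R^2/8$, continue. Lemma 7 then applies with this $t$.
- Otherwise, start a new phase at the computed approximation of $x^t$, rounded to accuracy $\eta$.

Stop when the total elapsed time reaches $T$.

Each restart lowers $f$ by at least $\delta^2R^2/2$, so the new point lies in $\mathcal C$. By (A1), the initial gap is at most $AR^2/2$. Thus there are at most $J=1+\lceil A/\delta^2\rceil$ phases. This number is polynomial and independent of $p$.

The first $Q$ cycles of a phase are simulated directly to accuracy $\eta$. Lemma 7(b) shows that polynomial precision suffices.

**Step 3. Polynomial approximants exist.** Suppose that the phase continues at $t_j$. For $i\le j$, let $I_i=[t_i-p\nu_i,\ t_{i+1}+1]$. This interval lies in $[t_i/2,4t_j]$ and has length $l\le4pt_i/Q$.

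Newton's forward formula of degree $p-1$ has remainder at most $\binom lp\max|\Delta^p|$ on such an interval. For a function $\varphi$ as in Lemma 7(c), the remainder is at most

$$(4pt_i/Q)^p(2Kp^2/t_i)^p=2^{-p}\eta.$$

After scaling by moderate bounds, we obtain:

**(P)** On the integers of $I_i$, every entry of $x^k$, every entry of $DP(x^k)$, and every slack $\psi(x^k)$ is within $\eta$ of a real polynomial in $k$ of degree less than $p$.

**Step 4. Prediction.** Assume inductively that $x^k$ is represented on $[0,t_j]$ with error at most $\Lambda^2\eta$. Interpolate the represented values at $t_j-l\nu_j$, for $0\le l<p$, and use this polynomial on cell $j$. By (P) and (I), this extends the representation to a predictor $\widehat x^k$ on $[0,t_{j+1}]$ with error at most $\Lambda^3\eta$. The bound allows its node values to be rounded to accuracy $\eta$.

**Step 5. Correction.** Find vector polynomials $q_0,\dots,q_j$ of degree less than $p$ that satisfy the following linear inequalities.

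- The value $q_0(Q)$ is within $2\eta$ of the simulated value of $x^Q$.
- For $1\le i\le j$, we have $\|q_i(t_i)-q_{i-1}(t_i)\|_\infty\le2\eta$.
- At every node $k$ of every cell $i\le j$,

$$\|q_i(k)-\widehat x^k\|_\infty\le2\Lambda^3\eta,\tag{10}$$

$$\|q_i(k+1)-P(\widehat x^k)-DP(\widehat x^k)(q_i(k)-\widehat x^k)\|_\infty\le\Lambda\eta.\tag{11}$$

In (11), $P$ and $DP$ are replaced by dyadic approximations of accuracy $\eta$. All cells of the phase are recomputed together, so errors do not compound from cell to cell. The system has polynomial bit length, because its data are rounded afresh at each stage.

*The system is feasible.* Take the polynomials from (P). They satisfy the first two conditions and (10). By Taylor's theorem, their residual in (11) is at most a moderate multiple of $\eta+(\Lambda^3\eta)^2$. This is at most $\Lambda\eta$.

*Every solution is accurate.* By (10), (P) and (I),

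$$\|q_i(k)-x^k\|_\infty\le\Lambda^4\eta=\sqrt\eta$$

at all integers of cell $i$. In particular, these points and their images under $P$ lie in the ball of Lemma 7.

Consider the defect $\mathcal D(k)=q_i(k+1)-P(q_i(k))$. By Taylor's theorem, it differs by a moderate multiple of $\eta$ from

$$q_i(k+1)-x^{k+1}-DP(x^k)(q_i(k)-x^k).$$

By (P), this expression differs by a moderate multiple of $\eta$ from a polynomial of degree at most $2p$. At the nodes, $\mathcal D(k)$ also differs by a moderate multiple of $\eta$ from the residual in (11). The polynomial is therefore bounded by $2\Lambda\eta$ at the $2p+1$ nodes. By (I),

$$\|\mathcal D(k)\|_\infty\le3\cdot2^{9p}\Lambda\eta$$

throughout the cell.

By Lemma 7(b), the initial error, each defect, and each jump between cells is amplified by at most a moderate factor at any later time of the phase. There are $O(T)$ such terms, and $T$ is moderate. Telescoping bounds the error on $[0,t_{j+1}]$ by $2^p2^{9p}\Lambda\eta=\Lambda^2\eta$. This closes the induction of Step 4.

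**Step 6. Joining the phases.** Compare each phase with the true face trajectory. A phase of one cycle amplifies its initial error by a moderate factor, since $P$ is Lipschitz on $\mathcal C$. A longer phase ends by time $2t$, where $t$ is its last continued checkpoint. Lemma 7(b) then gives a moderate factor too, provided the true iterate at the start of the phase lies in its ball.

A product of $J$ such factors is still moderate. Induction over the phases therefore bounds every error by $2^p\Lambda^2\eta$, which also verifies the proviso. This bound is below $\varepsilon/4$. Extending the representation by a constant after time $T$ gives output 3.

**Step 7. Minimizing the slacks.** At directly simulated times, evaluate all slacks. On each cell, evaluate each slack at $p$ consecutive nodes and interpolate. By (P) and (I), the interpolant is within $\Lambda^3\eta$ of $\psi(x^k)$ on the cell. By Step 6, it is within $\varepsilon/4$ of the slack on the true trajectory.

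A polynomial attains its minimum over the integers of an interval at an endpoint or at an integer adjacent to a real root of its derivative. These points can be found in polynomial time. The least value over all slacks and all times up to $T$, together with its location, gives outputs 1 and 2.

For the decision, run the algorithm with $\varepsilon=2^{-1},2^{-2},\dots$ until $|\widehat\gamma|>\varepsilon$. This happens once $\varepsilon<|\gamma|/2$, and the sign of $\widehat\gamma$ is then that of $\gamma$. Theorem 2(a) completes the proof. ∎

## E SEPARATION AND HARDNESS

*Proof of Proposition 1.* Put $\mu=2^{-b}$, $c=1-\mu$, $a=1-\mu/8$ and $H=\begin{pmatrix}1&c\\c&1\end{pmatrix}$. With $e=(x_1-\frac32,\ x_2-\frac12)$, let

$$F(x)=\tfrac12e^\top He-x_1-x_2+\tfrac12(x_3-a)^2+\|x\|_1,\qquad z=(\tfrac12,\tfrac32,0).$$

Up to a constant, this is an unaveraged lasso with design $\operatorname{diag}(H^{1/2},1)$. Its minimizer is $(\frac32,\frac12,0)$.

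We have $e^0=(-1,1)$ and $e^k=(-c^{2k-1},c^{2k})$ for $k\ge1$. Both active coordinates stay at least $1/2$, and the inactive gradient is $-a$. Thus $\gamma=\mu/8>0$.

For $k\le1/(8\mu)$, we have $c^{2k}\ge3/4$. So $|e_1^k|\ge3/4\ge x_1^k$, and no sign-preserving ball or box centered at $x^k$ contains $x^\star$.

At these times, $2(F(x^k)-F^\star)\ge\mu\|e^k\|_2^2\ge\mu$. The dual objective $D$ is 1-strongly concave, and its maximizer has third coordinate $a$. For every feasible $\nu$, the Gap Safe bound on the inactive correlation therefore satisfies

$$|\nu_3|+\sqrt{2(F(x^k)-D(\nu))}\ge|\nu_3|+\sqrt{\mu+(\nu_3-a)^2}\ge\sqrt{\mu+a^2}>1.$$

The second inequality is the triangle-inequality argument of the source's Proposition 3. Screening would require a value below one. ∎

*Proof of Proposition 4.* Take a loopless directed graph with $a\ge1$ arcs and an integer $1\le q\le a$. Let $q^\star$ be the largest number of forward arcs in a vertex ordering. Deciding $q^\star\ge q$ is equivalent to the feedback arc set problem, which is NP-complete (Karp, 1972).

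Put $\theta=1/(8a)$ and $\lambda=1$. Use an active coordinate $3+\xi_i$ for each vertex, an active coordinate $3+v_l$ for each arc, and one inactive coordinate $w$. Define

$$h=\tfrac12\big(\|\xi\|_2^2+\|v\|_2^2+w^2\big)-\theta\sum_{l=(i\to j)}v_l(\xi_j-\xi_i)-\sum_i\xi_i-\sum_lv_l+w\Big(1-\theta^2(q-\tfrac12)+\theta\sum_lv_l\Big).$$

The Hessian has unit diagonal and absolute off-diagonal row sums at most $3/8$. This gives the stated spectral bounds. Start at $\xi=\mathbf1$, $v=0$, $w=0$.

A face update of arc $l=(i\to j)$ sets $v_l=\theta(\xi_j-\xi_i)$. A face update of vertex $i$ sets $\xi_i$ to $\theta$ times a signed sum of its incident $v_l$. By induction, $|v_l|\le2\theta$ always, and $|\xi_i|\le2a\theta^2$ once $i$ has been updated. So every active coordinate stays at least two.

Just after an update of $l=(i\to j)$, the ratio $v_l/\theta$ is within $4a\theta^2$ of

$$\mathbf1\{i\text{ has been updated}\}-\mathbf1\{j\text{ has been updated}\}.$$

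Order the vertices by their first updates, placing untouched vertices last. This difference can equal one only for a forward arc. Hence $\sum_lv_l/\theta\le q^\star+1/16$ along every sequence.

Conversely, visit the vertices in an optimal order, and after each vertex update its outgoing forward arcs. This gives $\sum_lv_l/\theta\ge q^\star-1/16$.

On the face, the inactive gradient is $1+\theta^2(\sum_lv_l/\theta-q+\frac12)$, and it is always positive. If $q^\star<q$, it stays below $1-\theta^2/4$, so every sequence preserves the signs. If $q^\star\ge q$, some sequence raises it above $1+\theta^2/4$, and an update of $w$ then changes the support. ∎
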